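# The Price of Faithful Explanation via Reward Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward decomposition explains a reinforcement learning (RL) agent by displaying the return that each reward type contributes to each action. We determine the worst-case cost of making these displays true under function approximation, when no rollouts are available at explanation time. Fix the discount and the number $d\ge2$ of reward types. For small $\alpha\le\beta$, we ask for an $\alpha$-optimal agent whose displays have expected error at most $\beta$. Suppose the optimal Q-functions of all reweightings of the types are known to accuracy $\delta$. For randomized agents with memory, $\delta$ of order $\alpha\beta$ is necessary and sufficient. For deterministic memoryless agents the order is $\alpha\beta^2$. For randomized memoryless agents it is $\alpha\beta$ with two types but, up to logarithms, $\alpha\beta^2$ with three or more. No architecture avoids this price. On $D$-dimensional state spaces where all these Q-functions are Lipschitz, the smallest memoryless agents with $\alpha=\beta=\epsilon$ have worst-case size $\epsilon^{-\min(d,3)D}$ bits, up to logarithms. Control alone takes $O(\epsilon^{-D})$ bits.

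## 1 Introduction

Juozapaitis et al. [6] explain an agent's action preferences by splitting its Q-values according to reward type. Such an explanation is useful only if it is *faithful*: the components must be the values of the policy that the agent really follows. They observe that earlier decomposed learners [12; 15] fail this test, and they give an asymptotic guarantee for a table-based algorithm, drQ. For large state spaces they propose drDQN, which has no guarantee. This leaves open whether an agent that is accurate enough to act well is also accurate enough to explain itself.

The difficulty comes from near-ties. Suppose a later choice between saving fuel and saving time is almost balanced. A tiny approximation error can reverse that choice. The total value barely moves, but the components at earlier states can change by a constant. In a continuous state space, near-ties are to be expected.

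We show that faithfulness has an unavoidable polynomial price, and we find its exponent. First, we give three ways to turn approximate scalar Q-functions for reweighted rewards into a faithful agent. They use no transition model, no action gap and no assumption on the components. Second, we prove matching lower bounds, one of them up to logarithms. These show that randomization lowers the price, and that memory lowers it further exactly when there are at least three reward types. Finally, for environments with Lipschitz optimal values, we show that the lower bounds apply to every architecture and every learning algorithm.

## 2 Faithful Reward Decomposition

An MDP has a Borel state space $S$, a finite action set $A$, a transition kernel $T$ and a discount $\gamma\in(0,1)$. Any probability missing from $T$ ends the episode. Rewards are vectors $\vec R(s,a)\in\mathbb R^d$ with $\|\vec R(s,a)\|_1\le1$, and the objective is the sum of the components. We write $H=1/(1-\gamma)$, $e_c$ for the unit vector of type $c$, and $\|\cdot\|$ for the maximum norm. All functions and kernels are measurable. Until Section 5, hidden constants depend only on $\gamma$ and $d$.

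For $w\in\mathbb R^d$, let $Q^*_w$ and $V^*_w$ be the optimal values for the scalar reward $w\cdot\vec R$. The real task is $w=\mathbf 1$. If $\vec Q^\pi$ is the decomposed Q-function of a policy $\pi$, then

$$Q^*_w(s,a)=\max_\pi\ w\cdot\vec Q^\pi(s,a).\tag{1}$$

Hence $Q^*_w$ and $V^*_w$ are convex, positively homogeneous and $H$-Lipschitz in $w$. We also use the standard fact that a policy loses at most $H\eta$ under $w$ if all its actions satisfy $Q^*_w(s,a)\ge V^*_w(s)-\eta$.

**Agents.** An agent starts each episode with a fixed memory. On reaching $s$, it draws a new memory $m$ and an action from a distribution that depends on $s$ and its old memory. It also displays a vector $\hat Q(s,a,m)$ for every action $a$. The true value $\vec Q(s,a,m)$ is the expected discounted reward vector when $a$ is executed and the agent continues with memory $m$.

An agent is *memoryless* if it has one memory value. It is *deterministic* if it is memoryless and does not randomize. The greedy agents produced by drQ and drDQN are deterministic.

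An agent is *$\alpha$-optimal* if its total value from every start state $s$ is at least $V^*_{\mathbf 1}(s)-\alpha$. Its explanation error is

$$\mathrm{err}(s,a)=\mathbb E_m\|\hat Q(s,a,m)-\vec Q(s,a,m)\|,$$

where $m$ is the memory drawn when the episode starts at $s$. It is *uniformly $\beta$-faithful* if $\|\hat Q-\vec Q\|\le\beta$ for all $s,a,m$. In that case every reason in a reward difference explanation [6] is correct to within $2\beta$.

**Explainers.** A *$\delta$-accurate oracle* is a function $q$ with

$$|q(s,a,w)-Q^*_w(s,a)|\le\delta\|w\|\quad\text{for all }s,a,w.$$

It models the output of any scalar RL method run on reweighted rewards. An *explainer* is a possibly randomized procedure that builds an agent from $q$, with no other access to the MDP.

An explainer *succeeds* if, for every MDP and every $\delta$-accurate oracle, its agent is always $\alpha$-optimal and $\mathbb E\,\mathrm{err}(s,a)\le\beta$ for each $s,a$. The expectation is over the explainer's coins. It *succeeds uniformly* if, for every such MDP and oracle, its agent is $\alpha$-optimal and uniformly $\beta$-faithful with probability at least $1/2$.

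**Theorem 1.** *Fix $\gamma$ and $d\ge2$. There is $\beta_0>0$ such that, for $0<\alpha\le\beta\le\beta_0$, the supremum of the $\delta$ at which some explainer succeeds is as follows.*

| Agent class | $d=2$ | $d\ge3$ |
|---|---|---|
| Deterministic | $\Theta(\alpha\beta^2)$ † | $\Theta(\alpha\beta^2)$ † |
| Randomized, memoryless | $\Theta(\alpha\beta)$ | $\tilde\Theta(\alpha\beta^2)$ † |
| Randomized, with memory | $\Theta(\alpha\beta)$ | $\Theta(\alpha\beta)$ |

*Here $\tilde\Theta$ hides powers of $\log(1/\beta)$. In the unmarked cells, uniform success is possible at the same order of $\delta$. In the cells marked †, it is impossible for every $\delta>0$.*

Section 3 constructs the agents and Section 4 proves the impossibility claims.

## 3 RL with Faithful Explanations

By (1), the decomposed value of an optimal policy is a subgradient of $Q^*_w$ in $w$. This suggests differentiating the oracle. The work lies in finding a policy whose values match the approximate derivative.

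**Random Weights.** The first agent perturbs the weights once, so that they are unlikely to lie near a sharp kink. Let $\delta\le\sigma\le1/2$ and $h=\sqrt{\delta\sigma}$. Draw $w$ uniformly from $\mathbf 1+[-\sigma,\sigma]^d$, act greedily for $q(\cdot,\cdot,w)$, and display

$$\hat Q_c(s,a)=\frac{q(s,a,w+he_c)-q(s,a,w)}{h}.$$

**Proposition 2.** *This deterministic agent is $6H\sigma$-optimal, and $\mathbb E\,\mathrm{err}(s,a)\le(d+8)H\sqrt{\delta/\sigma}$ for all $s,a$.*

*Proof.* All weights used have norm at most 2. So the greedy policy $\pi$ loses at most $4H\delta$ under $w$, and at most $4H\delta+2H\sigma$ under $\mathbf 1$.

Fix $s,a$ and put $F(u)=Q^*_u(s,a)$ and $z=\vec Q^\pi(s,a)$. Define

$$D_c^+=\frac{F(w+he_c)-F(w)}h,\qquad D_c^-=\frac{F(w)-F(w-he_c)}h .$$

Convexity gives $D_c^-\le D_c^+$. We have $u\cdot z\le F(u)$ for all $u$, and $w\cdot z\ge F(w)-4H\delta$. Therefore

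$$D_c^--4H\delta/h\le z_c\le D_c^++4H\delta/h.$$

Since $\hat Q_c$ is within $4\delta/h$ of $D^+_c$,

$$|\hat Q_c-z_c|\le D_c^+-D_c^-+8H\delta/h.\tag{2}$$

As a function of $w_c$, the quantity $D_c^-$ is $D_c^+$ shifted by $h$, and both are bounded by $H$. Integrating over an interval of length $2\sigma$ gives $\mathbb E(D_c^+-D_c^-)\le Hh/\sigma$. Thus $\mathbb E\,\mathrm{err}(s,a)\le dHh/\sigma+8H\delta/h$. ∎

Taking $\sigma=\alpha/(6H)$ gives success at $\delta=\Theta(\alpha\beta^2)$. One can also shift the components equally so that they sum to $q(s,a,w)$. This at most doubles the error and adds $O(\alpha)$. The agent is then greedy for its displayed totals, as minimal sufficient explanations [6] require.

The same bound covers drQ with $w\cdot\vec Q^t$ in its argmax. Run it from zero, on experience and step sizes chosen independently of $w$. Let $q^t(\cdot,\cdot,u)$ be ordinary Q-learning on the same data with reward $u\cdot\vec R$. Induction on $t$ gives $u\cdot\vec Q^t\le q^t(\cdot,\cdot,u)$, with equality at $u=w$. So $Q^t_c$ lies between the backward and forward difference quotients of $q^t$, and (2) holds whenever $q^t$ is $\delta$-accurate.

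**Secant Policies.** With two types, randomizing between two actions makes a finite difference faithful at every state. Let $\delta\le\sigma\le1$, and put $q^0=q(\cdot,\cdot,\mathbf 1)$ and $q^1=q(\cdot,\cdot,\mathbf 1+\sigma e_1)$. Let $v^i(s)=\max_aq^i(s,a)$, attained at $a_i$. Display

$$\hat Q_1=(q^1-q^0)/\sigma,\qquad \hat Q_2=q^0-\hat Q_1 .$$

The choice of $a_0$ and $a_1$ gives

$$\hat Q_1(s,a_0)\le\frac{v^1(s)-v^0(s)}\sigma\le\hat Q_1(s,a_1).$$

Let $\pi$ mix $a_0$ and $a_1$ so that the mean of $\hat Q_1(s,\cdot)$ equals the middle term.

**Proposition 3.** *For $d=2$, this memoryless agent is $6H^2\sigma$-optimal and uniformly $(7H^2\sigma+6H\delta/\sigma)$-faithful.*

*Proof.* Both $q^i$ are within $3H\sigma$ of $Q^*_{\mathbf 1}$, which gives the first claim. Subtracting two Bellman optimality equations gives

$$\frac{Q^*_{\mathbf 1+\sigma e_1}-Q^*_{\mathbf 1}}\sigma=R_1+\gamma T\,\frac{V^*_{\mathbf 1+\sigma e_1}-V^*_{\mathbf 1}}\sigma .$$

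Replacing exact values by oracle values changes each fraction by at most $3\delta/\sigma$. So $\hat Q_1$ satisfies the evaluation equation of $\pi$ for $R_1$ up to $6\delta/\sigma$. Hence $|\hat Q_1-Q_1^\pi|\le6H\delta/\sigma$. Finally, $q^0$ is within $\delta+6H^2\sigma$ of $Q_1^\pi+Q_2^\pi$, which bounds the error of $\hat Q_2$. ∎

Taking $\sigma=\alpha/(14H^2)$ gives uniform success at $\delta=\Theta(\alpha\beta)$.

**Promise Keeping.** With more types, no mixture of actions need match all the finite differences at once. The third agent therefore treats its last explanation as a promise, and changes its weights in order to keep it.

Let $0<\rho\le\kappa\le1$ and

$$U=\{\lambda\mathbf 1+v:\ 0\le\lambda\le1,\ \|v\|\le\kappa\}.$$

Let $W\subset U$ be a finite $\rho$-net containing $\mathbf 1$. For a standard Gaussian vector $\xi$, define the smoothed gradient

$$Gf(w)=\nabla_w\mathbb Ef(w+\rho\xi)=\mathbb E[\xi f(w+\rho\xi)]/\rho .$$

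**Lemma 4.** *(i) Let $F$ be convex, positively homogeneous and $H$-Lipschitz. Then $u\cdot GF(w)\le F(u)$ for all $u,w$, and $u\cdot GF(w)\ge F(u)-O(\rho)$ if $\|u-w\|\le\rho$.*

*(ii) Let $f$ be positively homogeneous with $|f(x)|\le\delta\|x\|$. Then $|u\cdot Gf(w)|=O(\delta\kappa/\rho)$ for all $u,w\in U$.*

*Proof.* (i) We have $GF(w)=\mathbb E\nabla F(x)$ for $x=w+\rho\xi$. Almost surely $u\cdot\nabla F(x)\le F(u)$, $x\cdot\nabla F(x)=F(x)$ and $\|\nabla F(x)\|_1\le H$. The last two facts give $u\cdot\nabla F(x)\ge F(u)-2H\|u-x\|$. Now take expectations.

(ii) Write $w=\lambda\mathbf 1+v$. Directly, $\|Gf(w)\|_1=O(\delta(\lambda+\kappa)/\rho)$. This handles every $u$ with $\|u\|\le\kappa$, and it handles $u=\mathbf 1$ when $\lambda\le\kappa$. By linearity, only $u=\mathbf 1$ with $\lambda>\kappa$ remains.

The function $\mathbb Ef(w+\rho\xi)$ is smooth and positively homogeneous in $(w,\rho)$. Euler's identity gives

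$$w\cdot Gf(w)=\mathbb E\big[(1+d-\|\xi\|_2^2)f(w+\rho\xi)\big]=O(\delta\lambda).$$

Subtract $v\cdot Gf(w)=O(\delta\kappa\lambda/\rho)$, divide by $\lambda$, and use $\rho\le\kappa$. ∎

We may assume that $q$ is positively homogeneous in $w$, by extending it from the unit sphere. Apply $G$ to $w\mapsto Q^*_w(s,a)$ and $w\mapsto V^*_w(s)$, and call the results $Z_Q(s,a,w)$ and $Z_V(s,w)$. Define $\hat Z_Q$ and $\hat Z_V$ in the same way from $q$ and $\max_aq$. Since $G$ is linear, the Bellman equation gives

$$Z_Q=\vec R+\gamma TZ_V.\tag{3}$$

Put $\eta=K(\rho+\delta\kappa/\rho)$ for a sufficiently large constant $K$.

> **Algorithm 1** Promise Keeping. The memory is a weight $w\in W$, initially $\mathbf 1$. At each state $s$:
>
> 1. Find a distribution $p$ over pairs $(a,w')\in A\times W$ such that
> $$u\cdot\big(\hat Z_V(s,w)-\mathbb E_p\hat Z_Q(s,a,w')\big)\le\eta\quad\text{for all }u\in U.\tag{4}$$
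> 2. Draw $(a,w')$ from $p$.
> 3. Display $\hat Z_Q(s,\cdot,w')$, take action $a$, and remember $w'$.

**Proposition 5.** *Step 1 is always feasible. The agent is $O(\eta)$-optimal and uniformly $O(\eta/\kappa)$-faithful.*

*Proof.* Given $u\in U$, choose $a$ maximizing $Q^*_u(s,\cdot)$ and $w'\in W$ within $\rho$ of $u$. Lemma 4(i) gives

$$u\cdot Z_Q(s,a,w')\ge V^*_u(s)-O(\rho)\ge u\cdot Z_V(s,w)-O(\rho).$$

By Lemma 4(ii), adding hats costs $O(\delta\kappa/\rho)$. So each $u$ has a response satisfying (4), and the minimax theorem gives one $p$ that works for all $u$. Since $U$ is a polytope, (4) is a finite linear system. We use its solution of least Euclidean norm, which is measurable in $s$.

Let $\vec V(s,w)=\mathbb E_p\vec Q(s,a,w')$ be the agent's true value on reaching $s$ with memory $w$. Let $\Delta$ be the supremum of $u\cdot(Z_Q-\vec Q)(s,a,w)$ over $s$, $a$, $w\in W$ and $u\in U$. It is finite and nonnegative. Removing the hats from (4) gives

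$$u\cdot(Z_V-\vec V)\le O(\eta)+\Delta.\tag{5}$$

By (3), $Z_Q-\vec Q=\gamma T(Z_V-\vec V)$. Hence $\Delta\le\gamma(O(\eta)+\Delta)$, so $\Delta=O(\eta)$.

Taking $u=\pm\kappa e_c$ and using Lemma 4(ii) gives $\|\hat Z_Q-\vec Q\|=O(\eta/\kappa)$. Taking $u=w=\mathbf 1$ in (5) and using Lemma 4(i) gives $\mathbf 1\cdot\vec V(s,\mathbf 1)\ge V^*_{\mathbf 1}(s)-O(\eta)$. ∎

For a small constant $c_0$, take $\kappa=\alpha/\beta$, $\rho=c_0\alpha$ and $\delta=c_0^2\alpha\beta$. Then $\eta=2Kc_0\alpha$, so the explainer succeeds uniformly. The memory takes $O(\log(1/\alpha))$ bits. This proves the positive claims of Theorem 1.

## 4 Limits of Decomposition for Explanation

We construct changes to one transition distribution that are almost invisible in every $Q^*_w$, but that alter the components of every near-optimal agent in a class.

**Probes.** A *gadget* is a finite acyclic MDP with two actions that pays rewards only at the last step. The state $\langle r\rangle$ pays $r$ and ends the episode. The state $\langle\pm r\rangle$ pays $r$ or $-r$, according to the action, and ends the episode. Put

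$$\sigma=96\alpha/\gamma\le1,\qquad b=\sigma e_d/3,\qquad x=(e_1-e_d)/3,\qquad y=(e_2-e_d)/3 .$$

Fix an integer $n\ge2$. For each multiple $\theta$ of $1/n$ in $[-1,1]$, our gadgets contain the states

$$X_\theta=\langle\pm(x-\theta b)\rangle,\qquad Y_\theta=\langle\pm(y-\theta b)\rangle .$$

When $d=2$, everything involving $y$ is omitted.

A *form* $F$ is a formal linear combination of gadget states. Its *size* is the sum of the absolute values of its coefficients, and $\mathrm{abs}(F)$ is the form with those absolute values as coefficients. We write $F(w)$ for the corresponding combination of the values $V^*_w$.

A *probe* is a list of forms $F_1,\dots,F_k$ of total size at most $1/4$. It has *visibility* $\delta$ if $\sum_i|F_i(w)|\le\delta\|w\|$ for all $w$. A *start state with parameter* $t\in[-1,1]^k$ pays nothing and, under both actions, moves according to

$$\mu_t=\tfrac18(X_{-1}+X_1+Y_{-1}+Y_1)+\sum_i\big(\mathrm{abs}(F_i)+t_iF_i\big).$$

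These coefficients are nonnegative and sum to at most 1.

Fix an agent and a start state $s$. Let $z(s')$ be the expected discounted reward vector that the agent collects from $s'$ onward, when $s'$ follows $s$. This does not depend on $t$. Extend $z$ linearly to forms. Then

$$z(X_\theta)=f(\theta)(x-\theta b),\qquad z(Y_\theta)=f'(\theta)(y-\theta b)$$

for some $f(\theta),f'(\theta)\in[-1,1]$.

Call the agent *competent at $s$* if $f(-1),f'(-1)\ge3/4$ and $f(1),f'(1)\le-3/4$. An agent that is $\alpha$-optimal for some $t$ is competent. Indeed, its loss at $s$ through $X_{-1}$ alone is at least $\frac\gamma8(1-f(-1))\frac\sigma3=4\alpha(1-f(-1))$, and the other cases are symmetric.

A probe has *strength* $g$ against a class if every competent agent in the class has $\max_i\|z(F_i)\|\ge g$.

**Lemma 6.** *Fix such a competent agent and an action $a$. For $t$ uniform in $\{\pm1\}^k$, we have $\mathrm{err}(s,a)\ge\gamma g$ with probability at least $1/2$.*

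*Proof.* By Jensen's inequality, $\mathrm{err}(s,a)\ge\|\mathbb E_m\hat Q(s,a,m)-\gamma z(\mu_t)\|$. Choose $i$ with $\|z(F_i)\|\ge g$. Flipping $t_i$ moves the second term by at least $2\gamma g$ and leaves the first unchanged. ∎

**Proposition 7.** *There are probes with the following properties.*

*(a) Visibility $\sigma/n$ and strength $1/(16n)$ against all agents.*

*(b) Visibility $\sigma/n^2$ and strength $1/(48n)$ against deterministic agents.*

*(c) For $d\ge3$ and $n=2^J$, visibility $\sigma/n^2$ and strength $\Omega(1/(nJ^4))$ against memoryless agents.*

*Probes (a) and (b) use only the states $X_\theta,Y_\theta$. Probe (c) uses $O(J^2)$ further states.*

In the proofs, write $\omega=w\cdot b$ and $v=w\cdot x/\omega$. Then $X_\theta(w)=|\omega||v-\theta|$ and $|\omega|\le\sigma\|w\|/3$. The case $\omega=0$ always follows by continuity.

*Proof of (a) and (b).* For (a), use the single form $F=(X_{-1}-X_1)/(8n)$. We have $|F(w)|\le|\omega|/(4n)$, and competence gives $z_1(F)\ge1/(16n)$.

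For (b), use the forms

$$F_\theta=(X_{\theta-1/n}-2X_\theta+X_{\theta+1/n})/(32n),\qquad|\theta|<1 .$$

The numerator has value $2|\omega|\max(0,1/n-|v-\theta|)$. These values sum to at most $2|\omega|/n$, which gives the visibility. For a competent deterministic agent, $f$ is a nonconstant sequence of signs. Some second difference of $f$ therefore has magnitude at least 2, and then $|z_1(F_\theta)|\ge1/(48n)$. ∎

**Three Types.** Part (c) has two steps. We first show that a memoryless agent cannot consistently randomize over two independent trade-offs. We then force it to do so.

Write a form $F$ of size $\ell>0$ as $\ell(F'-F'')$, where $F'$ and $F''$ have nonnegative coefficients and size at most 1. Add a state $s'$ that pays nothing and whose two actions move according to $F'$ and $F''$. Define $F^+=\ell(s'/\gamma-F'')$. This form has size at most $2\ell/\gamma$, and

$$F^+(w)=\max(F(w),0),\qquad z(F^+)=p\,z(F)\ \text{ for some }p\in[0,1].\tag{6}$$

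The second equation holds for memoryless agents, with $p$ the probability of the first action at $s'$. Define $F\vee\tilde F=F+(\tilde F-F)^+$, and put $\zeta(F)=3(z_1(F),z_2(F))$.

Given forms $P,P'$, define

$$I_1=(P^+\vee P')-(P'^+\vee P),\qquad I_2=(P'^+\vee P)+P^+-\big((P^++P'^+)\vee2P\big).$$

Repeated expressions use the same state.

**Lemma 8.** *We have $I_1(w)=I_2(w)=0$ for all $w$. Suppose a memoryless agent has $\zeta(P)=(\lambda,0)$ and $\zeta(P')=(0,\lambda')$, with $|\lambda|,|\lambda'|\ge1/2$. Let $p,p'$ be its coefficients in (6) for $P,P'$. Then*

$$\max_i\|\zeta(I_i)\|\ge p(1-p)p'(1-p')/10 .$$

*Proof.* Both terms of $I_1$ have value $\max(0,P(w),P'(w))$. For $I_2$, the added and subtracted parts both equal $\max(0,P'(w))$ if $P(w)\le0$. Otherwise both equal $P(w)+\max(P(w),P'(w))$.

Let $\tau=\max_i\|\zeta(I_i)\|$, and divide the two coordinates of $\zeta$ by $\lambda$ and $\lambda'$. By (6), the three maxima become

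$$\big((1-\pi_1)p,\ \pi_1\big),\qquad\big(\pi_2,\ (1-\pi_2)p'\big),\qquad\big((1-\pi_3)p+2\pi_3,\ (1-\pi_3)p'\big)$$

for some $\pi_i\in[0,1]$. Every rescaled coordinate of $I_1$ and $I_2$ has magnitude at most $2\tau$.

The coordinates of $I_1$ give $\pi_1\le p'+2\tau$, and hence $\pi_2\ge p(1-p')-4\tau$. The coordinates of $I_2$ are $i_1=\pi_2-(2-p)\pi_3$ and $i_2=(\pi_3-\pi_2)p'$, so

$$(1-p)p'\pi_2=-p'i_1-(2-p)i_2\le6\tau .$$

Together these give $p(1-p)p'(1-p')\le10\tau$. ∎

*Proof of Proposition 7(c).* Define $\psi_0(v)=v$ and $\psi_{j+1}=|\psi_j|-2^{-j-1}$. For $j\ge1$, induction shows that $\psi_j$ is an even sawtooth with slopes $\pm1$. Its kinks are the multiples of $2^{1-j}$ in $(-1,1)$. It is bounded by $2^{-j}$ on $[-1,1]$ and equals $|v|-1+2^{-j}$ outside. Summing over the kinks with alternating signs,

$$\psi_j(v)=\sum_\theta\pm|v-\theta|-(1-2^{-j}).$$

Put $P_0=\langle x\rangle$ and $P_j=\sum_\theta\pm X_\theta-(1-2^{-j})\langle\pm b\rangle$ for $j\ge1$. Then $P_0(w)=\omega v$ and $P_j(w)=|\omega|\psi_j(v)$. Define $P'_j$ in the same way from $y$ and $Y_\theta$. Consider these tests:

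1. $2P_j^+-P_j-P_{j+1}-2^{-j-1}\langle\pm b\rangle$ for $0\le j<J$.
2. $P_J-\frac12(X_{-1}+X_1)+\langle\pm b\rangle$.
3. The corresponding forms for $P'_j$.
4. $I_1$ and $I_2$ for every pair $(P_j,P'_{j'})$ with $j,j'<J$.

Test 2 has value $|\omega|\big(\psi_J(v)-\max(0,|v|-1)\big)$, whose magnitude is at most $|\omega|/n$. The same bound holds for its counterpart in item 3. All other tests vanish at every $w$. There are $O(J^2)$ tests, each of size $O(n)$. Dividing them by a large constant times $nJ^2$ gives a probe of visibility $\sigma/n^2$.

Let $\tau$ be the largest $\|\zeta\|$ over the undivided tests, for a competent memoryless agent. It remains to prove $\tau=\Omega(J^{-2})$, so we may assume $\tau\le1/(4J)$.

Since $d\ge3$, we have $\zeta(\langle\pm b\rangle)=0$ and $\zeta(P_j)=(\lambda_j,0)$, with $\lambda_0=1$. Let $p_j$ be the coefficient in (6) for $P_j$. Test 1 gives

$$|\lambda_{j+1}|\ge\big(1-2\min(p_j,1-p_j)\big)|\lambda_j|-\tau .$$

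Test 2 and competence give $|\lambda_J|\le1/8+\tau<1/2$.

Some $j<J$ therefore has both $|\lambda_j|\ge1/2$ and $\min(p_j,1-p_j)\ge1/(8J)$. Otherwise induction would give $|\lambda_j|\ge1-j/(2J)$ for all $j\le J$, a contradiction. The same reasoning gives an index $j'$ for $P'$. Lemma 8 applied to this pair yields $\tau\ge1/(2560J^2)$. ∎

**Proof of the Lower Bounds in Theorem 1.** Attach one start state with uniformly random signs $t$ to the gadget. Give the explainer the exact optimal values for $t=0$. If the probe has visibility $\delta$, this oracle is $\delta$-accurate for every $t$.

The agent is independent of $t$, and success requires it to be competent. By Lemma 6, some $t$ has $\mathbb E\,\mathrm{err}(s,a)\ge\gamma g/2$. Choose the largest admissible $n$ with $\gamma g/2>\beta$. Probes (a), (b) and (c) then rule out success at $\delta$ of order $\alpha\beta$, $\alpha\beta^2$ and $\alpha\beta^2\log^8(1/\beta)$, respectively.

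For the † claims, fix any $\delta>0$ and take $n\ge\sigma/\delta$. Use the tests $X_\theta-X_{\theta+1/n}$, whose values have magnitude at most $\delta\|w\|$. A memoryless agent that is $\alpha$-optimal when started at $X_{\pm1}$ and $Y_{\pm1}$ is competent. If it is deterministic, one of these tests has $|z_1|=2/3$.

For $d\ge3$, add the tests $Y_\theta-Y_{\theta+1/n}$. Also add $I_1,I_2$ for all pairs $P=\langle x-\theta b\rangle$ and $P'=\langle y-\theta'b\rangle$. Here take $P^+=(P+X_\theta)/2$, which satisfies (6) with $p=(1+f(\theta))/2$, and treat $P'$ likewise. Either $f$ or $f'$ jumps by more than 1 between neighbors, or both take a value in $[-1/2,1/2]$. In the second case Lemma 8 applies with $p,p'\in[1/4,3/4]$.

In each † cell, then, every competent agent has a test $F$ with $\|z(F)\|=\Omega(1)$, independently of $n$. All tests have size at most a constant $K'$. For each test add two start states with zero reward and transitions $(\mathrm{abs}(F)\pm F)/(2K')$, using independent random signs. Give the explainer the values obtained with all signs replaced by zero.

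If $\beta_0$ is small, at most one sign is compatible with the agent's display at each of the two start states of its bad test. The probability of uniform success, averaged over the signs, is at most $1/4$. ∎

**Related Work.** Decomposed Q-functions are successor features [2]. The guarantees given for their use in explanation [6; 11] are asymptotic and table-based. Jhaveri et al. [5] stabilize policy-dependent quantities through vanishing entropy regularization. Letcher et al. [10] recover transition models from Q-values under identifiability conditions, which our constructions do not need.

The closest result we know is by Golowich and Moitra [4]. For linear approximation with low inherent Bellman error, they use Gaussian-smoothed gradients to evaluate perturbed greedy policies. They also prove a square-root lower bound for offline control, using a chain of nearly tied states. Our smoothing and our threshold states are related to both devices. Their bounds concern suboptimality in a linear model, and do not address explanation error, memory or the number of types.

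The averaging step in Proposition 2 follows the random finite differences of Lee, Sidford and Vempala [9]. Algorithm 1 combines promised continuation values [1] with Blackwell's minimax argument [3]. The sawtooth is the folding construction used by Telgarsky [14]. Lemma 8 is similar in spirit to the impossibility of continuous path-independent choice [7].

## 5 Case Study: Lipschitz Environments

Theorem 1 concerns agents built from scalar Q-functions. An agent that learns its components directly, as drDQN does, might be expected to do better. In the worst case it cannot.

Let $\mathcal L_D$ be the class of two-action MDPs on $[0,1]^D$ with

$$|Q^*_w(s,a)-Q^*_w(s',a)|\le\|w\|\,\|s-s'\|\quad\text{for all }w,s,s',a .$$

This is the usual assumption of Lipschitz optimal values [13], made for every weighting. An agent is *good* if it is $\alpha$-optimal and $\int\mathrm{err}(s,a)\,ds\le\beta$ for both actions. An *architecture of size $B$ bits* is any family of at most $2^B$ agents that contains a good agent for every MDP in $\mathcal L_D$. Hidden constants may now also depend on $D$.

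**Theorem 9.** *Fix $\gamma$, $d\ge2$, $D$ and a row of the table. Let $\delta_*$ be $\alpha\beta$ or $\alpha\beta^2$, according to its entry. Let $0<\alpha\le\beta$, with $\beta$ sufficiently small.*

*(a) The least size of an architecture from that class is $\Theta(\delta_*^{-D})$, with two exceptions when $d\ge3$. For randomized memoryless agents, the lower bound loses a power of $\log(1/\beta)$. For agents with memory, the upper bound is $O(\delta_*^{-D-d+1})$.*

*(b) The number of simulator calls needed to learn a good agent from that class with probability $2/3$ obeys the same lower bound. Conversely, $O(\delta_*^{-D-2}\log(1/\delta_*))$ calls suffice.*

### 5.1 Upper Bounds

Take $\delta$ to be a small constant times $\delta_*$. Functions on $[0,1]^D$ with bounded magnitude and bounded Lipschitz constant have a sup-norm $\delta$-cover of log-cardinality $O(\delta^{-D})$ [8]. Rounding $Q^*_w$ to such a cover gives the oracle values that we need.

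The agents of Propositions 2 and 3 are determined by at most $d+1$ rounded Q-functions. For Proposition 2, Fubini's theorem gives a $w$ whose agent is good. For Proposition 5, store a rounded Q-function at each of the $O(\delta^{1-d})$ points of a $\delta$-net of the unit sphere. This gives an $O(\delta)$-accurate oracle.

For (b), take a grid of mesh $\delta$. Draw $O(\delta^{-2}\log(1/\delta))$ transitions per grid point and action, and round the next states to the grid. With probability $0.9$, every $Q^*_w$ with $\|w\|=1$ satisfies the Bellman equation of this empirical MDP up to $O(\delta)$. This follows from Lipschitz continuity, Hoeffding's inequality, and a union bound over the grid and a $\delta$-net of weights. Solving the empirical MDP thus gives an $O(\delta)$-accurate oracle. Now apply Section 3, with Markov's inequality for the random weights.

### 5.2 Lower Bounds

**Embedding.** We first build MDPs whose values are $L\|w\|$-Lipschitz. Take a probe with visibility $\delta\le1/2$ and strength $g$. List the states $X_\theta$ in order of $\theta$, then the states $Y_\theta$, then the other gadget states, and last a start state with $t=0$.

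Neighbors within the $X$ or $Y$ family have Q-values within $\|w\|/n$. Any two listed states have Q-values within $2\|w\|$. Place the list along the first axis from $0$ to $1/2$, with gaps proportional to these bounds. On the half-cube $s_1\le1/2$, interpolate rewards and transitions linearly in $s_1$.

All transitions lead to the placed gadget states, so $Q^*_w$ is interpolated linearly too. We may take $L=O(1)$ for probes (a) and (b). For probe (c) with $n\le1/\beta$, we may take $L=O(\log^2(1/\beta))$.

Tile the other half-cube by $N=\Theta(\delta^{-D})$ cells with side between $\delta$ and $2\delta$. The *core* of a cell is the concentric cube of half its side. Let $\phi$ be a $(4/\delta)$-Lipschitz function into $[0,1]$ that equals 1 on cores and 0 on cell boundaries. Give cell $j$ an independent uniform sign vector $t^j$, and make each of its points $s$ a start state with parameter $\phi(s)t^j$. By visibility, $Q^*_w$ is $4\|w\|$-Lipschitz on this half-cube.

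Dividing all rewards by $L\ge4$ puts these MDPs in $\mathcal L_D$. Tolerances $(\alpha,\beta)$ after division correspond to $(L\alpha,L\beta)$ before it. So we build the probe with $L\alpha$ in place of $\alpha$, and take the largest admissible $n$ with

$$2^{-D-4}\gamma g>L\beta.\tag{7}$$

By Proposition 7, this gives $\delta=O(\delta_*)$, up to a power of $\log(1/\beta)$ for probe (c). We continue in the units before division.

**Size.** Fix an agent and an action. We may assume that the agent is competent at every core point, since otherwise it is good for none of these MDPs. Let $M_j$ be the fraction of core $j$ on which its error is at least $\gamma g$.

The $M_j$ are independent, and Lemma 6 gives $\mathbb EM_j\ge1/2$. By Hoeffding's inequality, their average exceeds $1/4$ except with probability $e^{-N/8}$. The cores have total volume $2^{-D-1}$. By (7), the agent is therefore good with probability at most $e^{-N/8}$. An architecture must contain at least $e^{N/8}$ agents, so its size is $\Omega(N)$.

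**Samples.** A learner making at most $N/2$ calls leaves the interiors of at least $N/2$ cells unqueried. Conditional on its coins and observations, the signs of those cells remain independent and uniform. The same argument on those cells shows that its agent is good with probability at most $e^{-N/16}$, which is below $2/3$ for small $\beta$. This proves Theorem 9. ∎

**Comparison with Control.** Storing $Q^*_{\mathbf 1}$ to accuracy $\alpha/(2H)$ gives $\alpha$-optimal control with $O(\alpha^{-D})$ bits. For $d\ge2$, Theorem 9 shows that $\alpha$-optimal agents of that size have worst-case mean explanation error bounded away from zero, however small $\alpha$ is.

For $d=1$ and $\alpha=\beta=\epsilon$, the stored Q-function is itself an explanation with error $O(\epsilon)$. The argument above, with the single form $\langle e_1\rangle/(4n)$ and no threshold states, gives the matching bound $\Omega(\epsilon^{-D})$. So for every fixed $d\ge1$, the least size of a memoryless architecture at $\alpha=\beta=\epsilon$ is

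$$\tilde\Theta\big(\epsilon^{-\min(d,3)\,D}\big).$$

## 6 Summary

Accurate optimal Q-functions for all reweightings suffice to build a near-optimal agent with faithful decomposed values, but they must be more accurate than control requires. For small $\alpha\le\beta$, the required accuracy is of order $\alpha\beta$ with randomization and memory, and $\alpha\beta^2$ for deterministic agents. Randomization alone closes this gap for two reward types and fails to close it for three. In environments with Lipschitz optimal values, the same quantities govern the size of every architecture, and the sample complexity up to an additive constant in the exponent.

These are worst-case results for stored explanations. We have not optimized the dependence on the discount or on the number of types, and the regime $\beta<\alpha$ remains open.
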